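# Exact detection thresholds and a re-entrant transition of the Hawkes decoder for slowly varying input

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Hawkes decoder of Koyama and Shinomoto divides a series of events into exogenous and endogenous parts by maximizing a marginal likelihood. From a quadratic approximation, they predicted that an Ornstein–Uhlenbeck input of mean $\mu$, variance $\sigma^2$ and long timescale $\tau_e$ goes undetected when $\sigma^2\tau_e/\mu<1/[2(1-\alpha^*)]$, where $\alpha^*$ is the reproduction ratio. We analyze the marginal likelihood of a long record without this approximation. We assume that the decoder knows the excitation kernel, and that the Gaussian input is clipped to keep the rate nonnegative. As $\tau_e\to\infty$ with $\sigma^2\tau_e$ and the kernel fixed, we prove that the global optimum has a sharp transition. For Ornstein–Uhlenbeck input it lies at $2\sigma^2\tau_e\,E[1/\lambda^0]=1$, where $\lambda^0$ is the rate of the Hawkes process with constant input. For every $\alpha^*>0$ this is strictly below the predicted threshold, by a factor that can be arbitrarily large. For an exponential kernel whose timescale grows in proportion to $\tau_e$, we find the phase boundaries in closed form, except for one large-amplitude boundary in part of the parameter range. If the ratio of timescales is large enough, the transition is re-entrant: an input that is detected at moderate amplitude is attributed entirely to self-excitation at a larger amplitude.

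## I. Introduction

A burst of infections, trades or online comments may reflect a change in the environment, or it may be a cascade set off by earlier events. Koyama and Shinomoto [1] proposed to separate the two by fitting a Hawkes process [2] whose baseline has a Brownian prior. Their "Hawkes decoder" selects a reproduction ratio $\hat\alpha$ and a roughness $\hat\gamma$ of the prior by minimizing a free energy. It reports exogenous fluctuation when $\hat\gamma>0$. Their main analytical result is that, with the correct kernel and a slow Ornstein–Uhlenbeck (OU) input, $\hat\alpha\approx\alpha^*$ and the phase $\hat\gamma=0$ is given by

$$\frac{\sigma^2\tau_e}{\mu}<\frac1{2(1-\alpha^*)}.\tag{1}$$

This criterion comes from expanding the log-likelihood to second order around the mean rate, without an error estimate. However, the rate of a Hawkes process jumps at every event. It need not be close to its mean, no matter how weak the input is.

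Here we work with the exact marginal likelihood. We determine the free energy to first order in $\gamma$, with a uniform error, and we prove a lower bound that excludes competing minima at larger $\gamma$. Together these locate the global minimum when the input is slow. For every bounded kernel, the sharp criterion for OU input is

$$\sigma^2\tau_e<\frac1{2E[1/\lambda^0]}.\tag{2}$$

Equation (1) results from replacing $E[1/\lambda^0]$ with $1/E[\lambda^0]$, so it overstates the threshold whenever $\alpha^*>0$. We then let an exponential kernel be as slow as the input. For this case Ref. [1] gives a free energy and plots of the phases. We derive that limit rigorously and solve for its phase boundaries, which reveal a re-entrant undetected phase.

## II. Methods

### A. Event-generation model

Let $\phi$ be a bounded probability density on $(0,\infty)$. The events $\{t_i\}$, with counting measure $N$, occur at the rate

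$$\lambda^*(t)=\nu^*(t)+\alpha^*h(t),\qquad h(t)=\sum_{t_i<t}\phi(t-t_i),\qquad 0\le\alpha^*<1 .$$

The input is $\nu^*=\mu+\chi(X)$, where $\mu>0$ and $\chi$ clips its argument to $[-\mu,\mu]$. The process $X$ is centered, stationary and Gaussian, with covariance $\sigma^2\rho(t/\tau_e)$. The function $\rho$ is continuous and integrable, and $\rho(0)=1$. The OU input has $\rho(t)=e^{-|t|}$. In the limits taken below, the probability of clipping tends to zero.

We use the stationary cluster construction [3]. Given $X$, immigrants arrive as a Poisson process of rate $\nu^*$. Each starts an independent cluster $\mathcal C$, whose size $|\mathcal C|$ has all moments. Then $d\tilde N=dN-\lambda^*dt$ is a martingale increment for the filtration generated by the whole of $X$ and the past of $N$. We write $E$ for the average over the data and put

$$\Lambda=E\lambda^*=Eh=\frac{\mu}{1-\alpha^*},\qquad s=\sigma^2\tau_e .$$

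### B. The Hawkes decoder and its free energy

The decoder uses the correct kernel, and $h$ includes the events before time $0$. The log-likelihood on $(0,T]$ is

$$\ell_T(\alpha,\nu)=\int_0^T\log(\nu+\alpha h)\,dN-\int_0^T(\nu+\alpha h)\,dt .$$

The prior of Ref. [1] is $\nu=c+\gamma B$, with $B$ a standard Brownian motion and a flat weight on $c$. We integrate over nonnegative paths:

$$Z_T(c)=E_B\big[e^{\ell_T(\alpha,c+\gamma B)};\ c+\gamma B\ge0\text{ on }[0,T]\big],\qquad \mathcal Z_T(\alpha,\gamma)=\int_0^\infty Z_T(c)\,dc .$$

The decoder maximizes $\mathcal Z_T$ over $\Theta=[0,\bar\alpha]\times[0,\bar\gamma]$, where $\bar\alpha\in[\alpha^*,1)$ and $\bar\gamma>0$ are fixed. Throughout, $T\to\infty$ through integers, and this limit is taken first.

**Proposition 1.** *The free energy $F(\alpha,\gamma)=-\lim T^{-1}\log\mathcal Z_T(\alpha,\gamma)$ exists almost surely, is nonrandom, and attains its minimum on $\Theta$. Almost surely, every limit point of the maximizers of $\mathcal Z_T$ minimizes $F$. Moreover,*

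$$F(\alpha,0)=\min_{m\ge0}E\big[m+\alpha h-\lambda^*\log(m+\alpha h)\big].\tag{3}$$

From now on, $(\hat\alpha,\hat\gamma)$ denotes an arbitrary global minimizer of $F$ on $\Theta$.

### C. The residual of the best constant baseline

Let $m_\alpha$ be the minimizer in Eq. (3). When $m_\alpha>0$, define

$$\lambda=m_\alpha+\alpha h,\qquad dM=\frac{dN}{\lambda}-dt,\qquad J=E\Big[\frac{\lambda^*}{\lambda^2}\Big].$$

Optimality of $m_\alpha$ gives $E[\lambda^*/\lambda]=1$, so the residual $M$ has mean zero. Its dispersion at the timescale $1/k$ is

$$D_\alpha(k)=\frac{2k}{J}\,E\Big(\int_0^\infty e^{-kt}\,dM\Big)^2 .$$

For a perfect fit, $\lambda=\lambda^*$, we have $D_\alpha\equiv1$.

## III. Results

### A. The free energy near $\gamma=0$

**Theorem 1.** *Fix $\mu,\alpha^*,\rho$ and $m_0>0$. Suppose that $m_\alpha\ge m_0$, and put $k=\gamma\sqrt J$. As $\gamma\to0$,*

$$F(\alpha,\gamma)=F(\alpha,0)+\frac k4\big[\,2-D_\alpha(k)+o(1)\big].\tag{4}$$

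*The error is uniform over such $\alpha\in[0,1)$ and over all $\sigma,\tau_e,\phi$ for which $s$ and $\|\phi\|_\infty$ stay bounded. The dispersion $D_\alpha(k)$ is bounded on the same range.*

Thus a constant baseline becomes unstable when its residual is more than twice as dispersed as that of a perfect fit. No separation of timescales and no tail condition on $\phi$ is needed. The next bound controls the values of $\gamma$ that are not small.

**Proposition 2.** *Let $F^*=E[\lambda^*-\lambda^*\log\lambda^*]$. There is $c_\Lambda>0$, depending only on $\Lambda$, such that for all $\alpha\in[0,1)$ and $\gamma>0$,*

$$F(\alpha,\gamma)\ge F^*+c_\Lambda\min(\gamma^2,\gamma^{2/3}).$$

Both propositions are proved in Appendix A, and Theorem 1 in Appendix B. The remaining results are proved in Appendix C.

### B. Slow input with a fixed kernel

Let $\lambda^0=\mu+\alpha^*h^0$ be the stationary rate for $\sigma=0$, and put

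$$J^*=E[1/\lambda^0],\qquad \tilde\rho(u)=\int_0^\infty e^{-ut}\rho(t)\,dt,\qquad s_c=\frac{1}{2J^*\max_{u\ge0}\tilde\rho(u)} .$$

Here $J^*$ is the Fisher information about the baseline per unit time.

**Theorem 2.** *Fix $\mu,\alpha^*,\phi,\rho$ and $s$, and let $\tau_e\to\infty$. Then $\hat\alpha\to\alpha^*$, and:*

*(a) If $s<s_c$, then $\hat\gamma=0$ for all sufficiently large $\tau_e$.*

*(b) If $s>s_c$, then $\hat\gamma>0$ for all sufficiently large $\tau_e$. The quantity $\hat\gamma\tau_e\sqrt{J^*}$ is bounded, and its limit points minimize $u[1-2sJ^*\tilde\rho(u)]$ over $u\ge0$.*

*For OU input, $s_c=1/(2J^*)$, and $\hat\gamma\tau_e\sqrt{J^*}\to\sqrt{s/s_c}-1$ in case (b).*

**Corollary 1.** *For OU input, every bounded kernel and every $\alpha^*\in(0,1)$,*

$$\frac12<\frac{s_c}{\mu}<\frac1{2(1-\alpha^*)} .\tag{5}$$

*For $\phi(t)=e^{-t/\tau_s}/\tau_s$ and $n=\mu\tau_s$,*

$$\frac{\mu}{2s_c}=\int_0^\infty\exp\Big(-\int_0^u w(v/n)\,dv\Big)du,\qquad w(v)=\frac{v}{v-1+e^{-\alpha^*v}} .\tag{6}$$

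*As $n$ runs from $0$ to $\infty$, $s_c/\mu$ increases from the lower bound in (5) to the upper bound. For fixed $n\ne1/2$ and $\alpha^*\to1$, it is of order $(1-\alpha^*)^{-\min(1,2n)}$.*

Criterion (1) is therefore the limit in which many immigrants arrive within one excitation time. For $\mu\tau_s<1/2$, even the exponent of the threshold near $\alpha^*=1$ differs from that in Eq. (1).

### C. The Bayesian rate estimator

This estimator fixes $\alpha=0$ and minimizes $F(0,\gamma)$ over $[0,\bar\gamma]$. The critical ratio $1-1/\sqrt2$ found in Refs. [1,4] survives in the exact theory, in the following sense.

**Corollary 2.** *Let $\sigma=0$. If $\alpha^*>1-1/\sqrt2$, the estimator selects $\gamma>0$ for every $\mu$ and every bounded kernel. If $\alpha^*<1-1/\sqrt2$, it selects $\gamma=0$ whenever $\|\phi\|_\infty$ is sufficiently small, given $\mu$ and $\alpha^*$.*

### D. Self-excitation as slow as the input

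Take OU input and $\phi(t)=e^{-t/\tau_s}/\tau_s$. Define

$$\beta=\frac{\tau_e}{\tau_s},\qquad q=(1-\alpha^*)\beta,\qquad \kappa=\frac{s}{\Lambda},\qquad y=1+\frac{2\kappa}{q+1}.$$

Thus $q$ measures the separation of timescales and $y\ge1$ the amplitude of the input. Criterion (1) reads $\kappa<1/2$. With $y_\pm=\big[q+1\pm\sqrt{q^2-6q+1}\,\big]/4$, define the open interval

$$I_q=\begin{cases}\emptyset,& q<3+2\sqrt2,\\ (y_-,\,y_+),& 3+2\sqrt2\le q\le(7+3\sqrt5)/2,\\ \big(y_-,\,(\sqrt q-1)^2\big),& q>(7+3\sqrt5)/2,\end{cases}$$

and the number

$$y_1=\max\big\{(\sqrt q+1)^2,\ \ q+1+\sqrt q+\sqrt q\,(\sqrt q+1)^2/\beta\big\}.$$

**Theorem 3.** *Fix $\mu,\alpha^*,s$ and $\beta$, assume $\bar\alpha\ge1-(1-\alpha^*)/y$, and let $\tau_e\to\infty$. Put $p=(1-\alpha)\beta$ and $u=\gamma\tau_e/\sqrt\Lambda$. Uniformly for $\alpha\le\bar\alpha$ and bounded $u$,*

$$4\tau_e(F-F^*)\to\Phi(p,u)=q-1+u-2p+\frac{p^2+q+(q+1)u}{p_u},\qquad p_u=\frac{(u+1)(u+q)}{u+y}.\tag{7}$$

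*The rescaled minimizers of $F$ are bounded, and their limit points minimize $\Phi$ on $[(1-\bar\alpha)\beta,\beta]\times[0,\infty)$. For all sufficiently large $\tau_e$:*

*(a) If $y\in I_q$ or $y>y_1$, then $\hat\gamma>0$.*

*(b) If $y<(\sqrt q+1)^2$, and $y$ is neither in $I_q$ nor one of its endpoints, then $\hat\gamma=0$. In this case $\hat\alpha\to1-(1-\alpha^*)/y$.*

When $\beta\ge(\sqrt q+1)^2$, we have $y_1=(\sqrt q+1)^2$, and the theorem classifies every amplitude except the transition points. Otherwise it gives no closed-form classification on the interval $[(\sqrt q+1)^2,y_1]$, although Eq. (7) holds there too.

As $q\to\infty$, the first transition $y=y_-$ tends to $\kappa=1/2$, which is Eq. (1). At finite $q$ the picture is quite different. For example, take $\alpha^*=1/2$ and $\tau_e=18\tau_s$, so that $q=9$. The input is detected for $0.885\ldots<\kappa<15$, missed for $15<\kappa<75$, and detected again for $\kappa>75$. In the middle range the decoder reports a constant baseline and a reproduction ratio between $7/8$ and $31/32$.

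## IV. Discussion

Two lines of earlier work are close to ours.

The first concerns thresholds for detecting a fluctuating rate. They were obtained for optimized histograms [5], for the Bayesian rate estimator by path integrals [6], and for self-exciting data [4]. For renewal processes, Koyama [7] found within the path-integral approximation that a Kullback–Leibler divergence sets the threshold. This anticipates the role of $J^*$ here. In Gaussian time series, the related phenomenon of a misspecified likelihood selecting a boundary parameter was studied by Pötscher [8]. We know of no earlier proof of such a threshold for the exact point-process marginal likelihood, even for $\alpha^*=0$. The division of the free energy into an orbit and a determinant in Appendix B follows Refs. [1,6]. What we add is the expansion around the random rate $\lambda(t)$, the matching upper and lower bounds, and the control of the global minimum.

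The second concerns the confusion between exogenous and endogenous clustering. Hawkes [2] noted that the two can have the same spectrum. Jung and Lee [9] computed the spurious excitation of the best linear predictor, and Petrillo [10] determined when a Hawkes process is exactly a Cox process. These works do not treat the selection of $\gamma$, but they help to interpret Theorem 3. At $y=q$, the limiting spectrum of the data equals that of a homogeneous Hawkes process with the decoder's own kernel. The re-entrant phase is a wide interval around this point.

Our results describe this decoder and are not impossibility statements about all estimators. We have not treated incorrect kernels or the transition points themselves. Nor have we analyzed the numerical recursion of Ref. [1], which uses the positive part of $\nu$ and a Gaussian filter.

## Appendix A: Basic estimates

Constants $C$ depend only on $\mu,\alpha^*,\rho,m_0,\bar\gamma$ and upper bounds for $s$ and $\|\phi\|_\infty$. The norms $\|\cdot\|_j$ refer to the time variable. We use four standard results.

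- **(T1) Kingman's theorem [11].** If $U$ is a stationary ergodic subadditive process with $EU_1^+<\infty$, then almost surely $U_T/T\to\inf_LEU_L/L=\lim_T EU_T/T$.
- **(T2) Poisson Poincaré inequality [12].** A square-integrable functional $\Gamma$ of a Poisson process with intensity measure $\pi$ satisfies $\operatorname{Var}\Gamma\le E\int(\Delta_z\Gamma)^2\pi(dz)$. Here $\Delta_z\Gamma$ is the change caused by adding the point $z$.
- **(T3) Gaussian concentration and Poincaré inequality [13].** Let the spectral density of $X$ be at most $S_0$, and let $|\Psi(X+v)-\Psi(X)|\le l\|v\|_2$ for all $v\in L^2$. Then $E(\Psi-E\Psi)^4\le CS_0^2l^4$. If also $\limsup_{\epsilon\downarrow0}|\Psi(X+\epsilon v)-\Psi(X)|/\epsilon\le l(X)\|v\|_2$ for all $v$, then $\operatorname{Var}\Psi\le S_0E\,l(X)^2$. In our model $S_0=s\|\rho\|_1$.
- **(T4) A consequence of the Burkholder–Davis–Gundy inequality.** For predictable $\xi$, $E(\int\xi\,d\tilde N)^4\le CE\big[(\int\xi^2\lambda^*dt)^2+\int\xi^4\lambda^*dt\big]$.

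The data are a shift-equivariant function of $X$ and an independent marked Poisson process, so they are mixing. They are also dominated by a Hawkes process with baseline $2\mu$. For that process and $g\ge0$, the $j$th cumulant of $\int g\,dN$ is at most $2\mu E|\mathcal C|^j\|g\|_j^j$. Hence $h(0)$ and $N(0,1]$ have uniformly bounded moments of every order. By Hölder's inequality and $E\int_0^1h^jdN=E[h^j\lambda^*]$, so does $\int_0^1h\,dN$.

### 1. Existence of the free energy

We prove Proposition 1 by the subadditivity and compactness argument that Leroux [14] used for hidden Markov models.

Put $U_T=\log\sup_cZ_T(c)$. The Markov property of $B$ makes $U$ subadditive over adjacent intervals. For a nonnegative path $\nu=c+\gamma B$ on $[0,1]$, let $\bar\nu=\int_0^1\nu\,dt$, $b=2\bar\gamma\|B\|_\infty$ and $N_1=N(0,1]$. Since $|\nu-\bar\nu|\le b$,

$$e^{\ell_1(\alpha,\nu)}\le(1+\bar\nu)^{N_1}e^{-\bar\nu}(1+b)^{N_1}\prod_{0<t_i\le1}\big(1+h(t_i)\big).\tag{A1}$$

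It follows that $\sup_\Theta\mathcal Z_1<\infty$ almost surely, and that

$$\sup_\Theta U_1\le C\big[1+N_1\log(1+N_1)\big]+\int_0^1h\,dN .\tag{A2}$$

Raising a path by $v\ge0$ gives $Z_T(c+v)\ge e^{-vT}Z_T(c)$. Together with the Markov property, this yields

$$e^{U_T}/T\le\mathcal Z_T\le\mathcal Z_1e^{U_{(1,T]}} .$$

By (T1), the free energy exists and

$$-F=\inf_LEU_L/L=\lim_TEU_T/T .\tag{A3}$$

For $\gamma=0$, the ergodic theorem, concavity in $c$ and the inequality for $Z_T(c+v)$ give Eq. (3).

The integrand of $Z_L(c)$ is upper semicontinuous in $(c,\alpha,\gamma)$. By the analogue of (A1) on $[0,L]$, it is dominated, and it vanishes as $c\to\infty$ uniformly on $\Theta$. Fatou's lemma shows that $U_L$ and $EU_L$ are upper semicontinuous on $\Theta$. Thus $F$ is lower semicontinuous and attains its minimum.

If a point of $\Theta$ is not a minimizer, then (A3) and monotone convergence give an $L$ and a neighborhood $O$ of it with $E\sup_OU_L/L<-\min F$. Applying (T1) to $\sup_OU_T$ shows that $O$ eventually contains no maximizer of $\mathcal Z_T$. Countably many such neighborhoods cover the non-minimizers. ∎

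### 2. The cost of a rough prior

We prove Proposition 2. The idea of bounding an entropy rate through an exponentially unlikely event is also used in Ref. [15]. Here the unlikely event is that a positive Brownian baseline produces only $O(T)$ events.

Let $\ell_T^*=\ell_T(\alpha^*,\nu^*)$, so that $\ell^*_T/T\to-F^*$ almost surely. Fix $v\in(0,1/2]$ and a path $\nu\ge0$. The likelihood ratio of the rate $(1-v)(\nu+\alpha h)$ to the rate $\lambda^*$ has mean at most one. Therefore

$$E\big[e^{\ell_T(\alpha,\nu)-\ell_T^*}(1-v)^{N(0,T]}\big]\le e^{-v\int_0^T\nu\,dt}.$$

Integrate this over the prior. By the Feynman–Kac formula, the right side becomes $\int_0^\infty e^{-T\mathcal H}1\,dc$, where $\mathcal H=-\frac{\gamma^2}2\partial_c^2+vc$ has a Dirichlet condition at $0$. By scaling, the lowest eigenvalue of $\mathcal H$ is $a_0(v\gamma)^{2/3}$, with an absolute constant $a_0>0$. The function $e^{-\mathcal H}1$ decays exponentially in $c$, so it is in $L^2$. The integral is therefore $O(e^{-a_0(v\gamma)^{2/3}T})$.

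Markov's inequality, the Borel–Cantelli lemma and $N(0,T]/T\to\Lambda$ now give

$$F-F^*\ge a_0(v\gamma)^{2/3}+\Lambda\log(1-v)\ge a_0(v\gamma)^{2/3}-2\Lambda v .$$

With $v=\min\{1/2,\,(a_0/4\Lambda)^3\gamma^2\}$, the right side is at least $a_0(v\gamma)^{2/3}/2$. ∎

### 3. Fluctuations of time averages

Two processes with inputs $\nu$ and $\nu'$ can be coupled so that they share the clusters arriving at the rate $\min(\nu,\nu')$. Let $\phi_{\mathcal C}$ be the contribution to $h$ of a cluster started at time $0$, and put $\bar\phi=E\phi_{\mathcal C}$. Given the inputs,

$$E|h(t)-h'(t)|\le(\bar\phi*|\nu-\nu'|)(t),\qquad\|\bar\phi\|_1=1/(1-\alpha^*).\tag{A4}$$

**Lemma.** *Let $f(\nu,h)$ be smooth and affine in $\nu$, with $|f_\nu|,|f_h|,|f_{hh}|\le C$ on $[0,2\mu]\times[0,\infty)$. For $g\in L^1\cap L^\infty$, put $\Gamma=\int g(t)f(\nu^*(t),h(t))\,dt$. Then*

$$E(\Gamma-E\Gamma)^4\le C(\|g\|_2^4+\|g\|_4^4),\qquad\operatorname{Var}\Gamma\le C\|g\|_2^2\,E[a^2+b^2],$$

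*where $a$ and $b$ are the bounded stationary processes*

$$a=E[f_\nu(\nu^*,h)\mid X],\qquad b=|f_h(\nu^*,h)|+\|\phi\|_\infty\sup_{h'\ge0}|f_{hh}(\nu^*,h')| .$$

*Proof.* We have $\|\phi_{\mathcal C}\|_1=|\mathcal C|$ and $\|\phi_{\mathcal C}\|_\infty\le|\mathcal C|\,\|\phi\|_\infty$. By Taylor's formula, adding a cluster at time $t'$ changes $\Gamma$ by

$$|\Delta_{t',\mathcal C}\Gamma|\le|\mathcal C|\int|g(t)|\,b(t)\,\phi_{\mathcal C}(t-t')\,dt .$$

By Young's inequality, the $L^j(dt')$ norm of this change is at most $|\mathcal C|^2\|gb\|_j$.

Put $\Psi(X)=E[\Gamma\mid X]$ and $\Gamma_0=\Gamma-\Psi$. Conditionally on $X$, apply (T2) first to $\Gamma_0$ and then to $\Gamma_0^2$. For the second step use $|\Delta(\Gamma_0^2)|\le2|\Gamma_0||\Delta\Gamma|+(\Delta\Gamma)^2$ and $b\le C$. This gives

$$E\Gamma_0^2\le C\|g\|_2^2\,Eb^2,\qquad E\Gamma_0^4\le C(\|g\|_2^4+\|g\|_4^4).$$

By (A4), $\Psi$ is Lipschitz under $L^2$ perturbations of $X$, with constant $C\|g\|_2$. So (T3) bounds its fourth central moment.

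For its variance, let $v$ be bounded with compact support, and put $\delta=\chi(X+\epsilon v)-\chi(X)$, so that $|\delta|\le\epsilon|v|$. In the coupling, the number of unshared clusters is Poisson with mean $O(\epsilon)$. Each changes $\Gamma$ by at most $C\|g\|_\infty|\mathcal C|$. Hence

$$\Psi(X+\epsilon v)-\Psi(X)=\int\delta(t)\big\{g(t)a(t)+E[\Delta_{t,\mathcal C}\Gamma\mid X]\big\}dt+O(\epsilon^2).$$

We may thus take $l(X)=\|ga\|_2+CE[\|gb\|_2\mid X]$ in (T3). The Lipschitz property extends this slope bound to all $v\in L^2$. ∎

We record two consequences. First, (T3) directly gives

$$E\Big(\int g\,[X-\chi(X)]\,dt\Big)^2\le C\|g\|_2^2\,\Pr(|X(0)|\ge\mu).\tag{A5}$$

Second, suppose that $m_\alpha\ge m_0$. From $E[\lambda^*/\lambda]=1$ and the Cauchy–Schwarz inequality, $m_\alpha\le\Lambda$ and $1/\Lambda\le J\le1/m_0$. Put

$$dA=dN/\lambda^2,\qquad d\tilde A=dA-J\,dt,\qquad M(g)=\int g\,dM,$$

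and similarly for $A(g)$ and $\tilde A(g)$. Split $dN=d\tilde N+\lambda^*dt$, and apply (T4) and the Lemma with $f=(\nu+\alpha^*h)/(m_\alpha+\alpha h)^j$ for $j=0,1,2$. We obtain

$$E\,M(g)^2\le C\|g\|_2^2,\qquad E\,M(g)^4\le C(\|g\|_2^4+\|g\|_4^4),\tag{A6}$$

and the same bounds for $\tilde A$ and for $dN-\Lambda dt$. In particular, $M$ has a bounded spectral density $S(\omega)$, and $D_\alpha\le C$.

## Appendix B: Derivation of the free energy

### 1. Representation of the likelihood

Write $m=m_\alpha$ and $\psi(v)=v-\log(1+v)$. For a path $x\ge-m$ on $[0,T]$,

$$\ell_T(\alpha,m+x)-\ell_T(\alpha,m)=M(x)-\int_0^T\psi(x/\lambda)\,dN,\tag{B1}$$

and $E\ell_T(\alpha,m)=-TF(\alpha,0)$. We will use

$$\psi(v)\ge\frac{v^2}{2(1+|v|)}\quad(v\ge-1),\qquad\psi(v)\le\frac{v^2}{2(1-|v|)}\quad(|v|<1).\tag{B2}$$

Define the stationary orbit

$$\bar x(t)=\frac{\gamma^2}{2k}\int_{-\infty}^\infty e^{-k|t-t'|}\,dM(t').$$

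It solves $-\gamma^{-2}\ddot{\bar x}+J\bar x=dM/dt$ in the sense of distributions. Let $(x,x')_T=\int_0^T(\gamma^{-2}\dot x\dot x'+Jxx')\,dt$. Integration by parts gives

$$M(x)=(\bar x,x)_T-\gamma^{-2}\big[\dot{\bar x}\,x\big]_0^T\qquad\text{for }x\in H^1[0,T].\tag{B3}$$

By (A6) and the spectral representation of $M$, for small $\gamma$,

$$E\bar x^4\le C\gamma^2,\qquad E\dot{\bar x}^4\le C\gamma^6,\tag{B4}$$

$$Q:=E[\gamma^{-2}\dot{\bar x}^2+J\bar x^2]=\frac1{2\pi}\int\frac{\gamma^2S(\omega)}{\omega^2+k^2}\,d\omega=\frac{kD_\alpha(k)}2 .$$

Theorem 1 is thus the statement $F(\alpha,\gamma)-F(\alpha,0)=(k-Q)/2+o(\gamma)$. We prove the two inequalities in turn. All estimates have the uniformity claimed in the theorem.

### 2. Upper bound from a trial distribution

Fix $0<\delta<m_0/4$ and put $\theta=(1-2\delta/m_0)^{-1}$. Let $z$ be $\bar x$ clipped to $[-\delta,\delta]$. For $\eta=\gamma B$, define

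$$Y_T=E_B\Big[\exp\Big(-\frac{\theta J}2\int_0^T\eta^2dt\Big);\ \sup_{[0,T]}|\eta|\le\delta\Big].$$

Let $\mathbb Q$ be the law of $\eta$ obtained by normalizing this weight. It is symmetric under $\eta\to-\eta$ and does not depend on the realization of the data.

In $Z_T(m+z(0))$, make the Cameron–Martin shift $\nu=m+z+\eta$. This adds $-\gamma^{-2}\int\dot z\,d\eta-\frac12\gamma^{-2}\int\dot z^2dt$ to the exponent. Restrict to $\sup|\eta|\le\delta$, use (B1) and (B2), and apply Jensen's inequality under $\mathbb Q$. The terms linear in $\eta$ vanish by symmetry, and we get

$$U_T-\ell_T(\alpha,m)\ge\log Y_T+M(z)-\frac{(z,z)_T}2-\frac{(\theta-1)J}2\int_0^Tz^2dt-\frac\theta2\tilde A(z^2)-\frac\theta2\tilde A(E_{\mathbb Q}\eta^2).$$

We now average each term over the data.

- The last term has mean zero, because $E_{\mathbb Q}\eta(t)^2$ is deterministic.
- The term containing $\theta-1$ has mean $O(\delta\gamma T)$, by (B4).
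- On an interval of length $L=1/\gamma$, we have $\tilde A(z^2)=z(0)^2\tilde A(0,L]+2\int_0^Lz\dot z\,\tilde A(t,L]\,dt$. By (A6), (B4) and Hölder's inequality, its mean is $O(\gamma^{1/2})$. By stationarity, the mean on $(0,T]$ is $O(\gamma^{3/2}T)$.
- Clipping gives $(\bar x,z)_T\ge(z,z)_T$, and the boundary term in (B3) has mean zero. Also $\Pr(|\bar x|\ge\delta)\le C\gamma^2/\delta^4$. Hence $E[M(z)-\frac12(z,z)_T]\ge\frac12E(z,z)_T\ge\frac T2(Q-C\gamma^2/\delta^2)$.
- By the Feynman–Kac formula, $-T^{-1}\log Y_T$ tends to the lowest Dirichlet eigenvalue of $-\frac{\gamma^2}2\partial_\eta^2+\frac{\theta J}2\eta^2$ on $(-\delta,\delta)$. The natural length of this oscillator is of order $\sqrt\gamma\ll\delta$. By rescaling, the eigenvalue is $\frac12\sqrt\theta\,k\,(1+o(1))$.

By (A3), $F(\alpha,\gamma)-F(\alpha,0)\le(k-Q)/2+C\delta\gamma+o(\gamma)$. Since $\delta$ is arbitrary, the upper bound follows.

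### 3. Lower bound from a block decomposition

Fix $K\ge1$, and put $L=\lceil K/k\rceil$ and $V=U_L-\ell_L(\alpha,m)$. By (A3),

$$F(\alpha,0)-F(\alpha,\gamma)\le EV/L .\tag{B5}$$

**The Gaussian block.** For $x=x(0)+\gamma B$, define

$$V_0=\log\sup_{x(0)\in\mathbb R}E_B\exp\Big(M(x)-\frac J2\int_0^Lx^2dt\Big).$$

Completing the square and using $E_B\exp(-\frac{k^2}2\int_0^LB^2dt)=(\cosh kL)^{-1/2}$ gives

$$V_0=\sup_{x\in H^1[0,L]}\Big[M(x)-\frac{(x,x)_L}2\Big]-\frac12\log\cosh kL .$$

In particular $V_0\ge-C_K$, where $C_K$ denotes constants that may also depend on $K$.

We have $\sup x^2\le L^{-1}\int x^2+2\int|x\dot x|\le C\gamma(x,x)_L$. By (B3), the supremum in $V_0$ is therefore at most

$$\frac12\Big[(\bar x,\bar x)_L^{1/2}+C\gamma^{-3/2}\big(|\dot{\bar x}(0)|+|\dot{\bar x}(L)|\big)\Big]^2 .$$

Since $E(\bar x,\bar x)_L=LQ\le CK$, Eq. (B4) gives

$$EV_0\le L(Q-k)/2+C\sqrt K .\tag{B6}$$

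It remains to show that, for fixed $K$,

$$E(V-V_0)^+\to0\qquad\text{as }\gamma\to0 .\tag{B7}$$

Indeed, (B5)–(B7) give $F(\alpha,\gamma)-F(\alpha,0)\ge(k-Q)/2-Ck/\sqrt K-o(\gamma)$, and $K$ is arbitrary.

**Rescaling.** Write $x(t)=L^{-1/2}\zeta(t/L)$. Then $\zeta=c+\gamma LB$ on $[0,1]$, with a new starting point $c\in\mathbb R$ and a new Brownian motion, and $\gamma L\le C_K$. For $t\in[0,1]$ put

$$W(t)=L^{-1/2}M(tL,L],\qquad A_L(0,t]=L^{-1}A(0,tL],\qquad\epsilon=1/(m_0\sqrt L).$$

Then $M(x)=cW(0)+\gamma L\int_0^1W\,dB$. Define

$$\Pi=\int_0^1\frac{\zeta^2}{2(1+\epsilon|\zeta|)}\,dA_L,\qquad\Pi_0=\frac J2\int_0^1\zeta^2dt .$$

Using (B1) and (B2) and then dropping the positivity constraint,

$$e^V\le\sup_cE_Be^{M(x)-\Pi},\qquad e^{V_0}=\sup_cE_Be^{M(x)-\Pi_0}.$$

By (A6), the variable $\xi=W(0)^2+\int_0^1W^2dt$ satisfies $E\xi^2\le C$.

**Uniform integrability.** Let $\mathcal G$ be the event that $A_L(0,1]\ge J/2$ and $|W(0)|\le J/(16\epsilon)$. By (A6), $\Pr(\mathcal G^c)\le CL^{-2}$. Subadditivity over unit intervals and (A2) give $E(V^+)^4\le CL^4$. By Hölder's inequality, $E[(V-V_0)^+;\mathcal G^c]\le C_KL^{-1/2}$.

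On $\mathcal G$, put $b=\gamma L\|B\|_\infty$ and $v=(|c|-b)^+$. Since $|\zeta|\ge v$, both $\Pi$ and $\Pi_0$ are at least $\frac J8\min(v^2,v/\epsilon)$. Moreover,

$$cW(0)\le|W(0)|\,b+\frac{4W(0)^2}J+\frac J{16}\min(v^2,v/\epsilon).$$

Take $\epsilon\le1$. Hölder's inequality and the Gaussian tails of $b$ and $\int W\,dB$ give

$$E_Be^{M(x)-\Pi}+E_Be^{M(x)-\Pi_0}\le e^{C_K(1+\xi)}\,\varepsilon_K(c),\tag{B8}$$

where $\varepsilon_K\le1$ is deterministic and tends to zero as $|c|\to\infty$. Thus $(V-V_0)^+\le C_K(1+\xi)$ on $\mathcal G$, and this bound is uniformly integrable.

**Convergence in probability.** By (B8) and the tightness of $\xi$, it suffices to compare the two integrals for $|c|\le c_0$, with $c_0$ fixed. By the Cauchy–Schwarz inequality, they differ there by at most

$$e^{C_K(1+c_0)(1+\xi)}\Big(E_B\sup_{|c|\le c_0}|e^{-\Pi}-e^{-\Pi_0}|^2\Big)^{1/2}.$$

By (A6) and monotonicity, $\sup_t|A_L(0,t]-Jt|\to0$ in probability. For each continuous $B$, the paths $\zeta$ with $|c|\le c_0$ form a bounded equicontinuous family. Since $\epsilon\to0$, it follows that $\sup_{|c|\le c_0}|\Pi-\Pi_0|\to0$ in probability. By bounded convergence, the displayed quantity tends to zero in probability. Because $V_0\ge-C_K$, so does $(V-V_0)^+$.

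This proves (B7), and with it Theorem 1. ∎

## Appendix C: Analysis of the free energy

### 1. Localization of the minimum

In Theorems 2 and 3, $\sigma^2=s/\tau_e\to0$. Put $m_0=(1-\bar\alpha)\Lambda/2$. The function $h\mapsto(\mu+\alpha^*h)/(m_0+\bar\alpha h)$ is convex, because $\bar\alpha\mu\ge\alpha^*m_0$. For $\alpha\le\bar\alpha$ and small $\sigma$, Jensen's inequality gives

$$E\frac{\lambda^*}{m_0+\alpha h}\ge\frac2{1+\bar\alpha}-\frac\sigma{m_0}>1 .$$

Thus $m_\alpha\ge m_0$, and Theorem 1 applies to all $\alpha\le\bar\alpha$.

Let $\mathcal K(a,b)=b-a+a\log(a/b)$. Then

$$F(\alpha,0)-F^*=\min_mE\,\mathcal K(\lambda^*,m+\alpha h),\qquad(\sqrt a-\sqrt b)^2\le\mathcal K(a,b)\le\frac{(a-b)^2}b .\tag{C1}$$

In particular $F(\alpha^*,0)-F^*\le\sigma^2/\mu$. Proposition 2 then forces $\hat\gamma\to0$, so Eq. (4) is valid at the global minimizer. The lower bound in (C1) and the Cauchy–Schwarz inequality also give

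$$E|\lambda-\lambda^*|\le C\,[F(\alpha,0)-F^*]^{1/2}.\tag{C2}$$

### 2. Slow input with a fixed kernel

*Proof of Theorem 2.* Take $\alpha=\hat\alpha$ and $m=m_{\hat\alpha}$. By Eq. (4), $F(\hat\alpha,0)-F^*\le\sigma^2/\mu+C\hat\gamma\to0$. The coupling (A4) gives $E|h-h^0|\le C\sigma$. With (C2), this yields

$$E|m-\mu+(\hat\alpha-\alpha^*)h^0|\to0 .$$

Since $h^0$ is not constant, $(\hat\alpha,m)\to(\alpha^*,\mu)$. Hence $J\to J^*$.

Apply the Lemma to $f=(\nu+\alpha^*h)/(m+\hat\alpha h)-J^*\nu$. Here $b\le C|\alpha^*m-\hat\alpha\nu^*|$. By (A4),

$$|a|=\big|E[1/\lambda\mid X]-J^*\big|\le C\,\bar\phi*|X|+o(1).$$

So $E[a^2+b^2]\to0$. Together with (A5), this gives

$$M(g)=\int\frac g\lambda\,d\tilde N+J^*\int gX\,dt+o(\|g\|_2)$$

in mean square, uniformly in $g$. The first two terms are orthogonal, and the first has variance $J\|g\|_2^2$. Taking $g(t)=\sqrt{2k}\,e^{-kt}1_{t>0}$, we obtain

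$$D_{\hat\alpha}(k)=1+2sJ^*\tilde\rho(k\tau_e)+o(1),$$

uniformly in $k>0$. With $u=k\tau_e$, Eq. (4) becomes

$$4\tau_e\big[F(\hat\alpha,\gamma)-F(\hat\alpha,0)\big]=u\,\big[1-2sJ^*\tilde\rho(u)+o(1)\big]$$

whenever $\tau_e\to\infty$ and $\gamma\to0$.

If $s<s_c$, the bracket is bounded below by a positive constant. Since $\hat\gamma$ minimizes the left side, $\hat\gamma=0$.

If $s>s_c$, the right side is negative for a suitable fixed $u$, so $\hat\gamma>0$. The minimizing $u$ is bounded, because $\tilde\rho(u)\to0$ as $u\to\infty$. Locally uniform convergence then identifies its limit points.

For OU input, $\tilde\rho(u)=1/(1+u)$, and the minimizer satisfies $(1+u)^2=2sJ^*$. ∎

*Proof of Corollary 1.* The rate $\lambda^0\ge\mu$ is not constant. Hence $1/\Lambda<J^*<1/\mu$, the first inequality being Jensen's. This is Eq. (5).

For the exponential kernel, $\tau_s\lambda^0$ relaxes towards $n$ at the rate $1/\tau_s$ and jumps by $\alpha^*$ at the rate $\lambda^0$; this is the Markov description of Ref. [16]. For $\mathcal L(v)=Ee^{-v\tau_s\lambda^0}$, stationarity gives

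$$v(\mathcal L'+n\mathcal L)=(1-e^{-\alpha^*v})\mathcal L',\qquad\text{that is,}\qquad\mathcal L'=-nw\mathcal L .$$

Equation (6) follows from $\mu J^*=n\int_0^\infty\mathcal L\,dv$. The function $w$ decreases from $1/(1-\alpha^*)$ to $1$, which gives the monotonicity in $n$ and the two limits.

Finally let $\epsilon=1-\alpha^*\to0$. On $[0,1]$, the function $1/w(v)=\epsilon+\alpha^{*2}v/2+O(v^2)$ is comparable to $\epsilon+v$. Therefore $w(v)=(\epsilon+v/2)^{-1}+O(1)$, and $\mathcal L(v)$ is comparable to $(1+v/2\epsilon)^{-2n}$ there. Since $w\ge1$, we also have $n\int_1^\infty\mathcal L\le\mathcal L(1)\le\int_0^1\mathcal L$. Thus $\mu J^*$ is of order $\epsilon^{\min(1,2n)}$ for $n\ne1/2$. ∎

### 3. The Bayesian rate estimator

Let $\hat\phi$ be the Fourier transform of $\phi$. We have

$$dN-\Lambda dt=\alpha^*(h-\Lambda)dt+\chi(X)dt+d\tilde N .$$

Consequently, the centered version of $dN-\alpha h\,dt$ is obtained from $\chi(X)dt+d\tilde N$ by the filter

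$$H(\omega)=\frac{1-\alpha\hat\phi(\omega)}{1-\alpha^*\hat\phi(\omega)} .\tag{C3}$$

The noise $d\tilde N$ has the flat spectrum $\Lambda$ and is uncorrelated with $\chi(X)$.

*Proof of Corollary 2.* For $\alpha=\sigma=0$, the best constant baseline is $\Lambda$, and $J=1/\Lambda$. By (C3),

$$D_0(k)=\frac1\pi\int\frac{k}{k^2+\omega^2}\,\frac{d\omega}{|1-\alpha^*\hat\phi(\omega)|^2}\le\frac1{(1-\alpha^*)^2},$$

with equality in the limit $k\to0$.

If $(1-\alpha^*)^{-2}>2$, Eq. (4) shows that $\gamma=0$ is not a minimum.

If $(1-\alpha^*)^{-2}<2$, it shows that $F(0,\gamma)>F(0,0)$ for $0<\gamma\le\gamma_0$, with $\gamma_0$ uniform over $\|\phi\|_\infty\le1$. By (C1) and (A6), $F(0,0)-F^*\le C\|\phi\|_2^2\le C\|\phi\|_\infty$. Proposition 2 therefore excludes $\gamma>\gamma_0$ when $\|\phi\|_\infty$ is small. ∎

### 4. Self-excitation as slow as the input

We prove Theorem 3 in three steps.

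**The limiting free energy.** By (A6) with $g=\phi(-\,\cdot)$, we have $E(h-\Lambda)^4=O(\tau_e^{-2})$. The same order holds for $E\chi(X)^4$. Taking $m=(1-\alpha)\Lambda$ in (C1) and then using (C2), we get

$$m_\alpha=(1-\alpha)\Lambda+O(\tau_e^{-1/2}).$$

For any $m$ in this range, put $\lambda=m+\alpha h$. The variable $\tau_e(\lambda^*-\lambda)^2$ is bounded in mean square. The ratio $\mathcal K(\lambda^*,\lambda)/(\lambda^*-\lambda)^2$ is bounded and tends to $1/(2\Lambda)$ in probability. Minimizing over $m$, we obtain, uniformly in $\alpha$,

$$F(\alpha,0)-F^*=\frac{\operatorname{Var}(\lambda^*-\alpha h)}{2\Lambda}+o(1/\tau_e),\qquad J\to1/\Lambda .$$

Next apply the Lemma to $f=\lambda^*/\lambda-(\lambda^*-\lambda)/\Lambda$, regarded as a function of $(\nu^*,h)$. Its first derivatives are bounded and tend to zero in probability, and $\|\phi\|_\infty\to0$. So $E[a^2+b^2]\to0$. Also $E[(\lambda^{-1}-\Lambda^{-1})^2\lambda^*]\to0$. Thus $M(g)$ equals the centered version of $\Lambda^{-1}\int g\,(dN-\alpha h\,dt)$, up to $o(\|g\|_2)$ in mean square.

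Measure $\omega$ in units of $1/\tau_e$. Then $H=(p+i\omega)/(q+i\omega)$, and the spectrum of $X$ is $2\kappa\Lambda/(1+\omega^2)$. Clipping is negligible, by (A5) and $E[X-\chi(X)]^2=o(\sigma^2)$. Uniformly in $\alpha$ and $u>0$,

$$D_\alpha(u/\tau_e)\to\mathcal D(p,u)=\frac1\pi\int\frac{u\,|H|^2}{u^2+\omega^2}\Big(1+\frac{2\kappa}{1+\omega^2}\Big)d\omega .$$

Since $(\lambda^*-\alpha h)dt=dN-\alpha h\,dt-d\tilde N$, we also have

$$4\tau_e[F(\alpha,0)-F^*]\to\frac1\pi\int\Big(|H-1|^2+\frac{2\kappa|H|^2}{1+\omega^2}\Big)d\omega=\frac{(p-q)^2}q+\frac{2\kappa(p^2+q)}{q(q+1)} .\tag{C4}$$

Evaluating $\mathcal D$ by residues gives

$$\mathcal D(p,u)=\frac{u\,[\,q+(q+1)u+p^2+1+2\kappa\,]+p^2(1+2\kappa)(1+q+u)/q}{(q+1)(u+1)(u+q)} .$$

By Theorem 1, $\Phi$ is the sum of (C4) and $u[2-\mathcal D(p,u)]$. Substituting $1+2\kappa=(q+1)y-q$ gives Eq. (7).

As $u\to\infty$, $\mathcal D\to1$ uniformly in $p$. Equation (4) and $F(\hat\alpha,\hat\gamma)\le F(\hat\alpha,0)$ therefore keep $\hat\gamma\tau_e$ bounded. Hence the limit points of the minimizers minimize $\Phi$.

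**Reduction to a quadratic.** For fixed $u$, $\Phi$ is strictly convex in $p$, with its unconstrained minimum at $p_u$. We have $p_u\ge p_0=q/y\ge(1-\bar\alpha)\beta$. So $p_u$ is admissible exactly when $p_u\le\beta$, and $p_0$ is always admissible. Put

$$r=\sqrt q,\qquad z=u+y,\qquad P=(y-1)(q-y).$$

Direct substitution in Eq. (7) gives

$$\Phi(p_u,u)-\Phi(p_0,0)=\frac{u\,R(u)}{y\,z\,(u+1)(u+q)},\qquad R(u)=qz^2-(q+1-y)Pz+P^2 .$$

Furthermore,

$$R(0)=q\,d(y),\qquad d(y)=y^2-P=2y^2-(q+1)y+q,\qquad\mathcal D(p_0,0)=2-d(y)/y^2 .$$

The roots of $d$ are $y_\pm$. Two criteria follow.

- If $R(u)<0$ for some $u>0$ with $p_u\le\beta$, then no minimizer of $\Phi$ has $u=0$. So $\hat\gamma>0$ for large $\tau_e$.
- If $R>0$ on $[0,\infty)$, then $(p_0,0)$ is the only minimizer of $\Phi$, and the rescaled minimizers of $F$ converge to it. Since $\mathcal D(p_0,0)<2$, Eq. (4) forces $\hat\gamma=0$ exactly for large $\tau_e$. Also $\hat\alpha\to1-p_0/\beta=1-(1-\alpha^*)/y$.

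**The sign of $R$.** For part (a), suppose first that $d(y)<0$. Then $y>1$, because $d(1)=1$. So $p_0<\beta$, and any small $u>0$ meets the first criterion. This covers $I_q$ for $q\le(7+3\sqrt5)/2$. For larger $q$ it covers $(y_-,r]$, since $d(r)=-r(r^2-3r+1)<0$.

For the remaining amplitudes, let $\eta=\pm r$ and choose

$$v=q+1-y-\eta,\qquad u=\eta(y-\eta)/v .$$

Then $P=vz$, and consequently

$$R(u)=\eta z^2\,[\,y-(\eta-1)^2\,],\qquad p_u=u+\eta .$$

If $r<y<(r-1)^2$, take $\eta=r$. Then $v>r$, so $0<u<y-r$. Hence $p_u<y<q\le\beta$ and $R(u)<0$.

If $y>y_1$, take $\eta=-r$. Then $u>0$ and $R(u)<0$. Also $p_u=r(r+1)^2/(y-q-1-r)<\beta$, by the definition of $y_1$. This proves (a).

For part (b), suppose first that $(r-1)^2<y<(r+1)^2$. Then $|q+1-y|<2r$, so $R$ is a positive definite form in $(z,P)$. Thus $R>0$.

Suppose now that $1\le y\le(r-1)^2$, which requires $r\ge2$. If $q>(7+3\sqrt5)/2$, the hypothesis of (b) gives $y<y_-<r$. Otherwise $y\le(r-1)^2\le r$, and either $d$ has no real root or $y\notin[y_-,y_+]$. In both cases $y\le r$ and $d(y)>0$, so

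$$0\le P<y^2\le ry .$$

It follows that $R/z=qz+P^2/z-(q+1-y)P$ is increasing for $z\ge y$. It is positive at $z=y$, because $R(0)=q\,d(y)$. Hence $R>0$ on $[0,\infty)$, which proves (b). ∎
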